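# The Exact Minimax Risk of Pseudo-Bayesian Learning with Applications to Sparse Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a learner can compete, under the unbounded log loss, with the Bayesian predictors of all distributions within KL divergence $A$ of a prior. For $k$ labels and $n$ examples, the minimax excess risk is asymptotically $\log(ku)$, where $u$ solves $\mathrm{kl}(u,1/k)=A/n$. It is attained by sequential direct loss minimization followed by linear smoothing. For general likelihoods, we identify the smallest loss that can replace the Gibbs loss in the ELBO and still give a risk guarantee, and the exact threshold on $A/n$ above which the ELBO's guarantee cannot be improved. For sparse Gaussian processes we obtain dimension-free guarantees for the true log loss.

## 1. Introduction

Bayesian prediction comes with a guarantee that does not require the model to be correct. However, the guarantee only compares the learner with single parameter values, and in a misspecified model an average of parameters can predict much better than any one of them. Sheth and Khardon (2020) therefore proposed to treat the distribution over parameters as the hypothesis, a *pseudo-posterior*, and to choose it by direct loss minimization (DLM). This paper finds the best guarantee that such a program can achieve.

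To make the problem concrete, take a prior $\pi(w)$ and a likelihood $p(y|x,w)$. For $z=(x,y)$ write $p(z|w)=p(y|x,w)$ and $p_q(z)=\mathrm E_{q}\,p(z|w)$. The Gibbs loss and the loss of the Bayesian predictor are
$$\ell_G(q,z)=\mathrm E_q[-\log p(z|w)],\qquad \ell_B(q,z)=-\log p_q(z).$$
Let $L_G$ and $L_B$ be their expectations under the data distribution $\mathcal D$. The average $\bar q$ of the successive Bayes posteriors on $n$ examples satisfies, for every $q$,
$$\mathrm E\,L_B(\bar q)\le L_G(q)+\frac{\mathrm{KL}(q,\pi)}{n+1}\tag{1}$$
(Barron, 1987; Catoni, 2004). The right side is the expected negative ELBO per example. The aim of DLM is to have the smaller $L_B(q)$ there instead. Sheth and Khardon obtain such a guarantee for a smoothed log loss, with error of order $\alpha^{-1}\sqrt{A/n}$ over the ball $\mathrm{KL}(q,\pi)\le A$ at smoothing level $\alpha$. For the true log loss this gives a rate of $n^{-1/4}$. They leave open both the removal of smoothing and the analysis of KL regularization.

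Three questions follow. What does it cost to replace $L_G$ by $L_B$? Is smoothing a defect of the analysis? Among the ELBO, DLM and the criteria between them, which one is right?

We answer these questions exactly, including the leading constants.

- With $k$ labels the minimax cost has a closed form, which is $(1+o(1))\sqrt{2(k-1)A/n}$ for $1\ll A\ll n/k$.
- Unsmoothed pseudo-posteriors cannot learn in general, and linear smoothing gives the minimax predictor. Training and evaluation both use the true log loss.
- For every temperature there is a smallest loss for which an inequality like (1) is possible. It differs from $\ell_B$, and at temperature one it is $\ell_G$. Temperature one is optimal exactly when $\mathrm{KL}/n$ is at least an explicit threshold.

Two earlier lines of work are close to ours. The first studies the DLM objective and its relatives (Wei et al., 2021). Masegosa (2020) and Morningstar et al. (2022) give second-order and multi-sample surrogates for $\ell_B$. McLatchie et al. (2025) and Javeed et al. (2026) analyze the regularized minimizer, under the name predictively oriented posterior. For log loss their rates require separate control of the sampling fluctuations. McLatchie et al. (2026) avoid this for a particle approximation, under a moment condition and with the learner's error measured in Rényi divergence. These results are upper bounds and do not identify the best guarantee.

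The second line competes with mixtures of $N$ experts. For bounded regression and large $N$, the order $\sqrt{\log N/n}$ is classical (Tsybakov, 2003). For log loss, Li and Barron (1999) assume bounded density ratios. Without that assumption, Orseau et al. (2017) prove regret $O(\sqrt{Nn\log N})$, and they note that smoothing the exponentiated gradient algorithm (Helmbold et al., 1998) gives $O(n^{3/4})$. Our sequential bound holds for individual sequences and gives regret $\sqrt{2(k-1)n\log N}$.

## 2. Technical Results

This section states the results, and complete proofs are in Appendices A to F.

A *model* consists of a prior and a likelihood. The likelihood is a density in $y$ with respect to a reference measure that may depend on $x$. We assume measurability throughout. We also assume that likelihoods and reference densities are bounded above, so that risks are well defined. They may be arbitrarily small or zero.

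A *learner* knows the model and maps an i.i.d. sample $z_1,\dots,z_n$ to any conditional density $\hat p$. Its risk is $L(\hat p)=\mathrm E_{z\sim\mathcal D}[-\log\hat p(z)]$. We write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions.

### 2.1. Agnostic Learning with Sequential DLM

The minimax excess risk for $k$ labels is
$$\mathcal E_k(n,A)\triangleq\sup_{\text{models}}\ \inf_{\text{learners}}\ \sup_{\mathcal D}\Big\{\mathrm E\,L(\hat p)-\inf_{\mathrm{KL}(q,\pi)\le A}L_B(q)\Big\},$$
where $\mathcal D$ ranges over distributions for which the inner infimum is finite. For real $k>1$ and $a\ge0$ define
$$e_k(a)\triangleq\log(ku),\qquad\text{where } u\in[1/k,1]\text{ solves }\ \mathrm{kl}(u,1/k)=\min\{a,\log k\}.$$

**Theorem 1** *For all integers $k\ge2$, $n\ge1$ and all $A>0$,*
$$\mathcal E_k(n,A)\le e_k\Big(\frac A{n+1}\Big)\le\sqrt{\frac{2(k-1)A}{n+1}}.$$
*Conversely, along any sequence with $n,A\to\infty$ on which $e_k(A/n)$ is bounded (for example, with $k$ fixed),*
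$$\mathcal E_k(n,A)=(1+o(1))\,e_k(A/n).$$

The algorithm applies to any label space. Fix a reference density $r(y|x)$ and a real $k>1$, and let
$$\kappa(z)\triangleq\max\Big\{1,\ \sup_w\frac{p(z|w)}{k\,r(z)}\Big\},\qquad T\triangleq\mathrm E_{z\sim\mathcal D}\log\kappa(z).$$
With $k$ labels and uniform $r$ we have $T=0$.

If $A/(n+1)\ge\log k$, we simply predict with $r$. Otherwise let $u\in(1/k,1)$ solve $\mathrm{kl}(u,1/k)=A/(n+1)$, and set
$$s_0=\log\frac{(k-1)u}{1-u},\qquad\beta=\frac1{us_0},\qquad\alpha=1-\frac{1-e^{-s_0}}{s_0}.\tag{2}$$
The **Sequential DLM Algorithm** starts from $q_0=\pi$ and computes
$$q_t=\arg\min_q\big\{\ell_B(q,z_t)+\beta\,\mathrm{KL}(q,q_{t-1})\big\},\qquad \hat p=\alpha r+\frac{1-\alpha}{n+1}\sum_{t=0}^np_{q_t}.$$
Each step is an implicit entropic update in the sense of Kivinen and Warmuth (1997).

**Theorem 2** *For every model, every $\mathcal D$ and every $q$ with $\mathrm{KL}(q,\pi)\le A$, Sequential DLM satisfies*
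$$\mathrm E\,L(\hat p)\le L_B(q)+e_k\Big(\frac A{n+1}\Big)+T.$$

The proof bounds the likelihood that one step can buy, discounted by its KL cost, by a concave function of the current prediction. The tangent to this function at $1/k$ is the smoothed predictor. The lower bound in Theorem 1 hides weak classifiers among many useless ones.

Some device like smoothing is necessary. Suppose the learner must predict with $p_{\hat q}$ for some $\hat q$. Then, already for $k=2$ and $A=\log2$, the minimax excess risk is at least $\log2$ for every $n$ (Appendix C).

The usual batch form of DLM is also near optimal. Let
$$\hat q_\beta=\arg\min_q\Big\{\sum_{i=1}^n\ell_B(q,z_i)+\beta\,\mathrm{KL}(q,\pi)\Big\}.$$

**Theorem 3** *Let $\beta\ge1$. For every model, $\mathcal D$ and $q$, the following hold.*

*(i) With $\alpha=k/(\beta+k-1)$,*
$$\mathrm E\,L\big(\alpha r+(1-\alpha)p_{\hat q_\beta}\big)\le L_B(q)+\frac{\beta\,\mathrm{KL}(q,\pi)}{n+1}+\log\Big(1+\frac{k-1}\beta\Big)+T.$$

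*(ii) If $p(z|w)\le k\,p_\pi(z)$ for all $w$ and $z$, no smoothing is needed:*
$$\mathrm E\,L_B(\hat q_\beta)\le L_B(q)+\frac{\beta\,\mathrm{KL}(q,\pi)}{n+1}+\frac k\beta.$$

For $1\ll A\ll n/k$, tuning $\beta$ in (i) is asymptotically within a factor $\sqrt2$ of minimax. Part (ii) covers every classification model whose prior treats the labels symmetrically.

### 2.2. The Optimal Criterion

Theorem 1 concerns the hardest competitors. Others are cheaper: by (1), a point mass costs only $\mathrm{KL}/n$. We now find the price of each competitor, with no restriction on the label space. For $\eta\in(0,1]$ define
$$\ell_\eta(q,z)\triangleq\sup_{c>0}\Big\{-\log c-\frac1\eta\,\mathrm E_q\log\Big(1-\eta+\eta\,\frac{p(z|w)}c\Big)\Big\},\qquad L_\eta(q)\triangleq\mathrm E_{z\sim\mathcal D}\,\ell_\eta(q,z).\tag{3}$$
Then $\ell_1=\ell_G$, and $\ell_B\le\ell_\eta\le\ell_G$. With $V=\mathrm{Var}_q[p(z|w)/p_q(z)]$, we show in Appendix D that
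$$\ell_\eta(q,z)\le\ell_B(q,z)+\frac{\eta V}{2(1-\eta(1+V))}\qquad\text{if }\eta(1+V)<1.\tag{4}$$

The matching algorithm is **Predictive Recursion** (Newton, 2002) with a constant step, which is also the Soft-Bayes rule of Orseau et al. (2017):
$$q_0=\pi,\qquad q_t(w)=q_{t-1}(w)\Big(1-\eta+\eta\,\frac{p(z_t|w)}{p_{q_{t-1}}(z_t)}\Big),\qquad\bar q=\frac1{n+1}\sum_{t=0}^nq_t.$$

To state optimality, note that each $z$ determines a distribution of likelihood values, namely that of $p(z|w)$ for $w\sim q$. We call the law of this distribution under $z\sim\mathcal D$ the *signature* of $(q,\mathcal D)$. It determines $L_B$, $L_G$, $L_\eta$ and the multi-sample risks. A signature is *simple* if it is supported on finitely many distributions, each uniform on a finite list of positive numbers. For a signature $\Sigma$ let
$$R_n(\Sigma,A)\triangleq\sup_{\text{models}}\ \inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathrm E\,L(\hat p),$$
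where $\mathcal D$ ranges over distributions for which some $q$ with $\mathrm{KL}(q,\pi)\le A$ has signature $\Sigma$. This is the best risk that can be promised from the existence of such a competitor.

**Theorem 4** *(i) For every model, $\mathcal D$, $q$ and $\eta\in(0,1]$, Predictive Recursion satisfies*
$$\mathrm E\,L_B(\bar q)\le L_\eta(q)+\frac{\mathrm{KL}(q,\pi)}{\eta(n+1)}.\tag{5}$$
*(ii) For every simple signature $\Sigma$ and every $a>0$,*
$$\lim_{n\to\infty}R_n(\Sigma,an)=\inf_{0<\eta\le1}\Big\{L_\eta(\Sigma)+\frac a\eta\Big\}.\tag{6}$$

Part (i) combines (3) with the telescoping argument of Orseau et al. Part (ii) shows that no learner can improve on it for any simple signature.

For example, suppose $V\le\bar V$ for all $z$, and put $a=\mathrm{KL}(q,\pi)/(n+1)>0$. Taking $1/\eta=1+\bar V+\sqrt{\bar V/(2a)}$ in (4) and (5) bounds the excess over $L_B(q)$ by $\sqrt{2\bar Va}+(1+\bar V)a$. The square-root term is therefore paid only for disagreement within $q$.

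**Corollary 5** *(i) Fix $\eta\in(0,1]$, and let $g(q,z)$ be any function of the distribution of likelihood values. Suppose that in every model some learner satisfies, for all $q$ and $\mathcal D$,*
$$\mathrm E\,L(\hat p)\le\mathrm E_z\,g(q,z)+\frac{\mathrm{KL}(q,\pi)}{\eta n}+\epsilon_n,$$
*where $\epsilon_n\to0$ may depend only on the signature. Then $g\ge\ell_\eta$ on every uniform distribution over a finite list of positive numbers.*

*(ii) For a simple signature, the limit (6) equals the ELBO value $L_G+a$ if and only if*
$$a\ \ge\ a^\star\triangleq\mathrm E_z\log\mathrm E_q\big[1/p(z|w)\big]-L_G.$$

Below $a^\star$, moving from the ELBO toward DLM strictly improves the guarantee. At or above $a^\star$, no algorithm improves it.

### 2.3. Applications to Sparse GP

In the sparse GP of Titsias (2009), $w$ holds the latent values at $M$ inducing inputs, $\pi=\mathcal N(0,K_{UU})$, and $p(y|x,w)=\mathrm E_{p(f(x)|w)}\,p(y|f(x))$. Our algorithms learn a distribution over $w$. They compete with all distributions over $w$ in the KL ball, whether Gaussian or not.

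**Corollary 6** *Let $a=A/(n+1)$. For any kernel, inducing inputs and input distribution, the expected excess log loss of Sequential DLM over every $q$ with $\mathrm{KL}(q,\pi)\le A$ is at most:*

| Likelihood | Assumption on labels | Bound |
|---|---|---|
| Binary, any link | none | $\sqrt{2a}$ |
| Poisson, any link | $y\le B$ | $B^{1/4}\sqrt{2a}$ |
| Gaussian, variance $\sigma^2$ | $\lvert y\rvert\le B$ | $\sqrt{2aB/\sigma}$ |
| Gaussian, variance $\sigma^2$ | $\mathrm E\,y^2\le B^2$ | $3(aB/\sigma)^{2/5}$ |

*Conversely, for $1\le A\le n$ there is a sparse GP probit model in which every learner has worst-case excess risk at least $\frac1{32}\sqrt{A/n}$.*

The upper bounds involve neither $M$ nor $\lambda_{\min}(K_{UU})$. For probit and logit links $p_\pi\equiv1/2$, so Theorem 3(ii) applies to unsmoothed DLM with $k=2$. To select among countably many kernels and inducing sets, include their index $j$ in $w$ with prior weight $\nu_j$. This adds $\log(1/\nu_j)$ to the competitor's KL term.

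## 3. DLM for Other Loss Functions

The same two arguments handle other decision problems. Suppose there are $k$ labels, and let $\psi(p,y)$ be the loss on label $y$ of the action chosen under predictive distribution $p$. Assume that $\psi$ is finite, continuous and convex in $p$. Square loss with finitely many real labels is an example.

Define $\mathcal E_\psi(n,A)$ like $\mathcal E_k(n,A)$, with $\psi$ in place of log loss. For a label distribution $\mu$ and a channel $P=(P_y)$ from labels to labels, put $\bar P=\sum_y\mu_yP_y$ and
$$G(\mu,P)=\min_p\sum_y\mu_y\psi(p,y)-\sum_y\mu_y\psi(P_y,y),\qquad I(\mu,P)=\sum_y\mu_y\mathrm{KL}(P_y,\bar P).$$
Here $G$ is the advantage of predicting with $P_y$ when the label is $y$, and $I$ is the mutual information of the channel.

**Theorem 7** *Let $e_\psi(a)=\inf_{\beta>0}\{\beta a+\max_{\mu,P}[G-\beta I]\}$. Then $\mathcal E_\psi(n,A)\le e_\psi(A/(n+1))$ for all $n$ and $A$, and $\mathcal E_\psi(n,an)\to e_\psi(a)$ for every $a>0$.*

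## 4. Conclusion

We have found the minimax cost of competing with Bayesian predictors and the smallest criterion that supports a guarantee of ELBO type. The results hold in expectation. The exact constants are worst-case over models, and for GP classification we prove tightness up to a constant factor. Our pseudo-posteriors are generally not Gaussian, and we make no claim of polynomial running time. It remains to be seen how much of (5) survives when $\ell_\eta$ is minimized in batch over a tractable family.

## References

A. Barron. Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 1987.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

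D. Helmbold, R. Schapire, Y. Singer, and M. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 1998.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

J. Hou and G. Kramer. Informational divergence approximations to product distributions. In *Canadian Workshop on Information Theory*, 2013.

A. Javeed, D. Kouri, T. Portone, and R. White. Duality and error for predictively oriented inference. arXiv:2608.10592, 2026.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

J. Li and A. Barron. Mixture density estimation. In *NIPS*, 1999.

A. Masegosa. Learning under model misspecification: Applications to variational and ensemble methods. In *NeurIPS*, 2020.

Y. McLatchie, B.-E. Chérief-Abdellatif, D. Frazier, and J. Knoblauch. Predictively oriented posteriors. arXiv:2510.01915, 2025.

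Y. McLatchie, L. Sharrock, D. Frazier, and J. Knoblauch. Gibbs representations of predictively oriented posteriors. arXiv:2610.01818, 2026.

W. Morningstar, A. Alemi, and J. Dillon. PAC$^m$-Bayes: Narrowing the empirical risk gap in the misspecified Bayesian regime. In *AISTATS*, 2022.

J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

M. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā A*, 2002.

L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *ALT*, 2017.

R. Sheth and R. Khardon. Pseudo-Bayesian learning via direct loss minimization with applications to sparse Gaussian process models. In *Proceedings of AABI 2019*, 2020.

M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In *AISTATS*, 2009.

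A. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.

Y. Wei, R. Sheth, and R. Khardon. Direct loss minimization for sparse Gaussian processes. In *AISTATS*, 2021.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

## Appendix A. Two general lemmas

We use the compression lemma, $\mathrm E_Pf\le\mathrm{KL}(P,Q)+\log\mathrm E_Qe^f$. We also use data processing, in particular $\mathrm{KL}(q,q')\ge\mathrm{kl}(\mathrm E_q\theta,\mathrm E_{q'}\theta)$ for $\theta(w)\in[0,1]$.

Every objective that we minimize over $q$ has the form $\Phi=F+\beta\,\mathrm{KL}(\cdot,\pi')$. Here $F$ is a convex, lower semicontinuous function of finitely many expectations of bounded functions, and it is bounded below. KL is strictly convex and its sublevel sets are weakly compact in $L^1(\pi')$. Hence $\Phi$ has a unique minimizer unless $\Phi\equiv\infty$, in which case the algorithm returns $\pi'$.

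The first lemma is a standard inequality going back to Csiszár (1975).

**Lemma 1.** If $\hat q$ minimizes $\Phi$ and $\Phi(q)<\infty$, then $\Phi(q)\ge\Phi(\hat q)+\beta\,\mathrm{KL}(q,\hat q)$.

**Proof** For $q_\epsilon=(1-\epsilon)\hat q+\epsilon q$,
$$(1-\epsilon)\mathrm{KL}(\hat q,\pi')+\epsilon\mathrm{KL}(q,\pi')=\mathrm{KL}(q_\epsilon,\pi')+(1-\epsilon)\mathrm{KL}(\hat q,q_\epsilon)+\epsilon\mathrm{KL}(q,q_\epsilon).$$
Together with convexity of $F$, this gives
$$0\le\Phi(q_\epsilon)-\Phi(\hat q)\le\epsilon\,[\Phi(q)-\Phi(\hat q)-\beta\,\mathrm{KL}(q,q_\epsilon)].$$
Divide by $\epsilon$, let $\epsilon\to0$, and use lower semicontinuity of KL. ■

**Planted arrays.** The exact lower bounds share one construction on finite spaces. An observation consists of a random context $\tau$ and an $m\times N$ array $\omega$.

- Under $P_0$, given $\tau$, the entries are i.i.d. from a background law $Q_\tau$.
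- Under $P_h$, for $h\in[N]^m$, the entries $(\omega_{b,h_b})_{b\le m}$ instead have joint law $\Pi_\tau\ll Q_\tau^m$. The other entries are independent of them and remain i.i.d. from $Q_\tau$.

Let $\bar P_t=N^{-m}\sum_hP_h^t$ and $\Gamma_t=\mathrm{KL}(\bar P_t,P_0^t)$. For $J\subseteq[m]$, let $\Pi_{\tau,J}$ be the marginal of $\Pi_\tau$ on $J$. Let $\lambda_J=\log(\Pi_{\tau,J}/Q_\tau^J)$, evaluated at the planted entries of an observation from $P_h$.

The next lemma extends the soft covering argument (Wyner, 1975; Hou and Kramer, 2013) to dependent planted entries.

**Lemma 2.** (a) Fix everything except $n$ and $N=\lfloor e^{an}\rfloor$. If $\mathrm E\lambda_J<a|J|$ for all nonempty $J$, then $\Gamma_{n+1}\to0$.

(b) If $m=1$, $\lambda=\lambda_{\{1\}}$ and $t\,\mathrm E\lambda\le\log N$, then $\Gamma_t\le\log2+\sqrt{t\,\mathrm E\lambda^2}$.

**Proof** By symmetry, for any fixed $h$,
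$$\Gamma_t=\mathrm E_{P_h^t}\log\Big(N^{-m}\sum_{h'}\frac{dP_{h'}^t}{dP_0^t}\Big).$$
Condition on the contexts and on the entries at $h$. If $h'$ agrees with $h$ exactly on $J$, its likelihood ratio has conditional mean $e^{\Lambda_J}$, where $\Lambda_J$ is the sum of $\lambda_J$ over the $t$ observations. There are at most $N^{m-|J|}$ such $h'$. By Jensen's inequality,
$$\Gamma_t\le\mathrm E\log\Big(1+\sum_{J\ne\emptyset}N^{-|J|}e^{\Lambda_J}\Big)\le\sum_{J\ne\emptyset}\mathrm E\log\big(1+e^{\Lambda_J-|J|\log N}\big).$$
For (a), $\lambda_J$ is bounded, so each exponent is always $O(n)$. By Hoeffding's inequality it is below $-\delta n$, for some $\delta>0$, except with exponentially small probability. Each term therefore tends to zero.

For (b), use $\log(1+e^x)\le\log2+x_+$ and $\mathrm E(\Lambda-\mathrm E\Lambda)_+\le\sqrt{\mathrm{Var}\,\Lambda}$. ■

## Appendix B. Sequential and regularized DLM

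**Lemma 3.** Let $u\in(1/k,1)$, take $\alpha,\beta$ from (2), and put $\Delta=\log(ku)-\beta\,\mathrm{kl}(u,1/k)$. For all $v,v'\in[0,1]$,
$$\log v'-\beta\,\mathrm{kl}(v',v)\le\Delta+\log\big((1-\alpha)v+\alpha/k\big).$$

**Proof** It suffices to treat $v\in(0,1)$. At the endpoints the left side is $-\infty$ unless $v=v'=1$, and that case follows by letting $v=v'\to1$.

For $s>0$ put $D=1+v(e^s-1)$. We have $\log v'\le\beta sv'-1-\log(\beta s)$, and the compression lemma gives $sv'-\mathrm{kl}(v',v)\le\log D$. So the left side is at most
$$h(v)\triangleq\min_{s>0}F(v,s),\qquad F(v,s)=\beta\log D-1-\log(\beta s).$$
The function $F$ has $F_{ss}>0$ and diverges at both ends of $(0,\infty)$. Its minimizer is thus a smooth function of $v$, characterized by $\tilde u\triangleq ve^s/D=1/(\beta s)$.

We claim that $e^h$ is concave. At the minimizer, using $1/D=1-\tilde u(1-e^{-s})$,
$$F_v=\frac{\beta(e^s-1)}D,\qquad F_{vv}=-\frac{F_v^2}\beta,\qquad s^2F_{ss}=1+s-\frac1\beta,\qquad\frac{sF_{vs}}{F_v}=\frac s{1-e^{-s}}-\frac1\beta.$$
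Since $h'=F_v$ and $h''=F_{vv}-F_{vs}^2/F_{ss}$,
$$\frac{h''+h'^2}{h'^2}=1-\frac1\beta-\frac{\big(s/(1-e^{-s})-1/\beta\big)^2}{1+s-1/\beta}.$$
The denominator is positive, so this is nonpositive if $\beta\le1$. If $\beta>1$, it is nonpositive because $s/(1-e^{-s})\ge1+s/2$ and, by the AM–GM inequality,
$$(1-1/\beta)(1+s-1/\beta)\le(1+s/2-1/\beta)^2.$$
This proves the claim.

At $v=1/k$ the minimizer is $s_0$, with $\tilde u=u$. There $\mathrm{kl}(u,1/k)=s_0u-\log D$, so $h(1/k)=\Delta-\log k$. Also $h'(1/k)/k=\beta u(1-e^{-s_0})=1-\alpha$. The tangent to $e^h$ at $1/k$ is therefore $e^\Delta((1-\alpha)v+\alpha/k)$, and by concavity it lies above $e^h$. ■

In both proofs below we may assume that the claimed bound is finite. For an example $z$ we write
$$\theta_z(w)=\frac{p(z|w)}{k\,r(z)\kappa(z)}\in[0,1].$$

**Proof of Theorem 2** If $A/(n+1)\ge\log k$, the claim follows from $p_q\le kr\kappa$.

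Otherwise, run the algorithm on $n+1$ examples. At step $t$ put $v=\mathrm E_{q_{t-1}}\theta_{z_t}$ and $v'=\mathrm E_{q_t}\theta_{z_t}$. Almost surely $p_q(z_t)>0$, so Lemma 1 shows inductively that $\mathrm{KL}(q,q_t)<\infty$. By Lemma 1, data processing and Lemma 3,
$$\begin{aligned}-\log\mathrm E_q\theta_{z_t}+\beta\,\mathrm{KL}(q,q_{t-1})-\beta\,\mathrm{KL}(q,q_t)&\ge-\log v'+\beta\,\mathrm{kl}(v',v)\\&\ge-\Delta-\log\big((1-\alpha)v+\alpha/k\big).\end{aligned}$$
Undoing the normalization and using $\kappa\ge1$,
$$-\log\big(\alpha r+(1-\alpha)p_{q_{t-1}}\big)(z_t)\le\ell_B(q,z_t)+\Delta+\log\kappa(z_t)+\beta\big[\mathrm{KL}(q,q_{t-1})-\mathrm{KL}(q,q_t)\big].$$
Summing over $t$ gives a regret bound for individual sequences. Divide by $n+1$ and take expectations. Since $z_t$ is independent of $q_{t-1}$ and $L$ is convex, the left side is at least $\mathrm E\,L(\hat p)$. Finally, $\Delta+\beta A/(n+1)=\log(ku)$. ■

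The next proof uses leave-one-out stability (Bousquet and Elisseeff, 2002). Absorbing the instability into the predictor is an idea of Mourtada and Gaïffas (2022).

**Proof of Theorem 3** Draw $n+1$ examples. Let $\tilde q$ minimize the regularized objective on all of them, and let $q_{-i}$ minimize it without $z_i$. Fix $i$, and put $v'=\mathrm E_{\tilde q}\theta_{z_i}>0$ and $v=\mathrm E_{q_{-i}}\theta_{z_i}$.

In the full objective, replace the $i$th loss by its linearization $-\mathrm E_q\theta_{z_i}/v'$. Directional derivatives at $\tilde q$ are unchanged, so by convexity $\tilde q$ is still the minimizer. Apply Lemma 1 to this objective at $q_{-i}$, and to the leave-one-out objective at $\tilde q$. Adding the two inequalities gives
$$\frac{v'-v}{v'}\ge\beta\big[\mathrm{KL}(q_{-i},\tilde q)+\mathrm{KL}(\tilde q,q_{-i})\big]\ge\beta\big[\mathrm{kl}(v,v')+\mathrm{kl}(v',v)\big].$$
Hence either $v'=v$, or $0<v<v'<1$ and
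$$\log\frac{v'(1-v)}{v(1-v')}\le\frac1{\beta v'}.\tag{7}$$

(i) Apply $\log x\ge1-1/x$ in (7). In either case we obtain
$$v'\le v+\frac{1-v}\beta=\Big(1+\frac{k-1}\beta\Big)\big((1-\alpha)v+\alpha/k\big).$$
So the smoothed leave-one-out predictor has loss at most $\ell_B(\tilde q,z_i)+\log(1+\frac{k-1}\beta)+\log\kappa(z_i)$ on $z_i$.

(ii) Take $r=p_\pi$, so that $\kappa=1$. By (7),
$$\ell_B(q_{-i},z_i)-\ell_B(\tilde q,z_i)=\log\frac{v'}v\le\frac k\beta\cdot\frac{p_\pi(z_i)}{p_{\tilde q}(z_i)}.$$
Moving $\tilde q$ toward $\pi$ does not increase the KL term, so it cannot decrease the loss term. Differentiating in this direction gives $\sum_ip_\pi(z_i)/p_{\tilde q}(z_i)\le n+1$.

In both parts, sum over $i$ and use $\sum_i\ell_B(\tilde q,z_i)\le\sum_i\ell_B(q,z_i)+\beta\,\mathrm{KL}(q,\pi)$. By exchangeability, each expected leave-one-out loss equals the expected risk on $n$ examples. ■

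## Appendix C. The minimax risk for $k$ labels

**Proof of Theorem 1** The first inequality is Theorem 2. For the second, let $f(\varepsilon)=\mathrm{kl}(u,1/k)$ with $u=e^\varepsilon/k$. Then $f(0)=f'(0)=0$ and
$$f''(\varepsilon)=u\log\frac{(k-1)u}{1-u}+\frac u{1-u}\ge\frac1{k-1}.$$
The function $e_k$ is the inverse of $f$, extended by a constant. It is therefore concave and at most $\sqrt{2(k-1)a}$. The same formula shows that $e_k(a)\sim\sqrt{2(k-1)a}$ as $ka\to0$.

*Construction.* Fix $\delta\in(0,1)$ and set
$$a'=\frac{\min\{A/n,\log k\}}{1+2\delta},\qquad\varepsilon=e_k(a'),\qquad u=\frac{e^\varepsilon}k,\qquad m=\Big\lceil\frac k{\delta\varepsilon}\Big\rceil,\qquad N=\lfloor e^A\rfloor.$$
By concavity, $\varepsilon\ge e_k(A/n)/(1+2\delta)$. By assumption, $\varepsilon$ is bounded and $na'\to\infty$.

Use a planted array whose context is the label $y$, uniform on $[k]$. The background is uniform on $[k]$. Given $y$, the planted entries are independent. Each equals $y$ with probability $u$ and is otherwise uniform on the other labels.

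The input is $x=\omega$. Parameter $(b,j)$ predicts the label $\omega_{b,j}$ with certainty and has prior weight $1/((m+k)N)$. We add the $k$ constant classifiers, each with prior weight $1/(m+k)$.

*The competitor.* Let $q_h$ be uniform on the $m$ planted parameters and the $k$ constant ones. Then $\mathrm{KL}(q_h,\pi)\le\log N\le A$. For $Z\sim\mathrm{Binomial}(m,u)$ we have $\mathrm E[1/(Z+1)]\le1/((m+1)u)$. So under $P_h$, by Jensen's inequality,
$$L_B(q_h)=\mathrm E\log\frac{m+k}{Z+1}\le\log\frac{m+k}{(m+1)u}\le\log k-(1-\delta)\varepsilon.\tag{8}$$

*The learner.* Let $h$ be uniform, and let $H$ denote entropy. Since $P_0$ is uniform on $X\times[k]$,
$$\Gamma_{t+1}-\Gamma_t=\log(k|X|)-H(z_{t+1}\mid z_1,\dots,z_t).$$
By exchangeability these increments are nondecreasing in $t$. With $n'=n+\lceil\delta n\rceil$, the expected risk of any learner is at least
$$H(y_{n+1}\mid x_{n+1},z_1,\dots,z_n)\ge\log k-(\Gamma_{n+1}-\Gamma_n)\ge\log k-\frac{\Gamma_{n'}}{\delta n}.\tag{9}$$

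Given the labels, the $m$ rows are independent under $\bar P_{n'}$. So $\Gamma_{n'}$ is $m$ times its value for one row. For one row, $\mathrm E\lambda=a'$, and $n'a'\le\log N$ once $n$ and $A$ are large. Also $e^\lambda\le e^\varepsilon$, and $x\log^2x/(x\log x-x+1)$ is bounded on bounded intervals. Hence $\mathrm E\lambda^2=O(a')$, and Lemma 2(b) gives $\Gamma_{n'}=O(m\sqrt{na'})$.

Bounding KL by $\chi^2$ gives $a'\le(e^\varepsilon-1)^2/(k-1)$. Thus $k=O(\varepsilon^2/a')$ and $m=O(\varepsilon/(\delta a'))$, so
$$\frac{\Gamma_{n'}}{\delta n}=O\Big(\frac\varepsilon{\delta^2\sqrt{na'}}\Big)=o(\varepsilon).$$
By (8) and (9), the excess risk is at least $(1-\delta-o(1))\varepsilon$ for some $h$. Let $\delta\to0$. ■

**Necessity of smoothing.** Let inputs and parameters range over $[N]$, with $N$ even, $\pi$ uniform and $p(1|x,w)=\mathbf 1\{x=w\}$. Let $y\equiv1$, and let $x$ be uniform on a uniformly random half of $[N]$. The uniform distribution on that half has KL divergence $\log2$ and risk $\log(N/2)$.

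The law of $(x_1,\dots,x_{n+1})$ has density at most $2^{n+1}$ relative to the uniform law, and at most $1$ on tuples without repeats. Its KL divergence from uniform therefore tends to zero as $N\to\infty$. Any learned $\hat q$ has
$$\mathrm E\,L_B(\hat q)=\mathrm E[-\log\hat q(x_{n+1})]\ge H(x_{n+1}\mid x_1,\dots,x_n)\ge\log N-o(1).$$
Its excess risk is thus at least $\log2-o(1)$.

## Appendix D. The optimal criterion

**Properties of $\ell_\eta$.** Taking $c=p_q(z)$ in (3), or $c\to0$ if $p_q(z)=0$, gives $\ell_\eta\ge\ell_B$ by Jensen's inequality. The inequality $\log(1-\eta+\eta x)\ge\eta\log x$ gives $\ell_\eta\le\ell_G$.

For (4), put $Y=p(z|w)/p_q(z)$, $\rho=p_q(z)/c$ and $\nu=\mathrm E_qY^2=1+V$. For $t>0$, the function $\log(1+tx)/x=\int_0^t(1+sx)^{-1}ds$ is convex in $x$. Jensen's inequality under the probability measure $Y\,dq$ gives $\mathrm E_q\log(1+tY)\ge\nu^{-1}\log(1+t\nu)$. With $t=\eta\rho/(1-\eta)$, this reads
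$$\mathrm E_q\log(1-\eta+\eta\rho Y)\ge(1-\nu^{-1})\log(1-\eta)+\nu^{-1}\log(1-\eta+\eta\nu\rho).$$
By concavity of the logarithm,
$$\log(1-\eta+\eta\nu\rho)\ge\eta\nu\log\rho+(1-\eta\nu)\log\frac{1-\eta}{1-\eta\nu}.$$
Substituting into (3) gives $\ell_\eta-\ell_B\le\phi(\eta\nu)-\phi(\eta)$, where $\phi(x)=(1-x)\log(1-x)/x$. Since $\phi'(x)=\sum_{j\ge0}x^j/(j+2)\le1/(2(1-x))$, inequality (4) follows.

**Proof of Theorem 4(i)** Assume the bound is finite and run the recursion on $n+1$ examples. Almost surely $p_q(z_t)>0$, and for $\eta=1$ also $p(z_t|w)>0$ for $q$-almost every $w$. By induction, $q\ll q_{t-1}$ and $p_{q_{t-1}}(z_t)>0$. Choosing $c=p_{q_{t-1}}(z_t)$ in (3) gives
$$\ell_B(q_{t-1},z_t)\le\ell_\eta(q,z_t)+\frac1\eta\,\mathrm E_q\log\frac{dq_t}{dq_{t-1}}.$$
The last terms sum to $\eta^{-1}\mathrm E_q\log(dq_{n+1}/d\pi)\le\eta^{-1}\mathrm{KL}(q,\pi)$. Take expectations and use convexity of $L_B$. ■

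**The least favorable background.** After repeating list entries, a simple signature is described by a context $\tau$ with finite support and by vectors $\xi_\tau\in(0,\infty)^d$. Let $U$ be uniform on $[d]$. The following calculation is the duality of Honda and Takemura (2010).

Fix $\tau$ and drop the subscript. For $\eta\in[0,1]$ consider the equation
$$\sum_{i=1}^d\frac{\xi(i)-c}{(1-\eta)c+\eta\xi(i)}=0.\tag{10}$$
Each term is strictly decreasing in $c>0$. So (10) has a unique root $c\in[\min\xi,\max\xi]$, which is continuous in $\eta$. At this root define
$$Q^\eta(i)=\frac{1/d}{1-\eta+\eta\,\xi(i)/c}.$$
By (10), $\sum_iQ^\eta(i)(\xi(i)/c-1)=0$. By definition, $\sum_iQ^\eta(i)\big(1+\eta(\xi(i)/c-1)\big)=1$. Hence $Q^\eta$ is a probability vector with $\mathrm E_{Q^\eta}\xi=c$.

The derivative in $c$ of the expression in (3) is $(1-\eta)/(dc)$ times the left side of (10). So the root attains the supremum, and for $\eta\in(0,1]$,
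$$-\log\mathrm E_{Q^\eta}\xi=\ell_\eta+\eta^{-1}\mathrm{KL}(U,Q^\eta).\tag{11}$$
Let $a(\eta)=\mathrm E_\tau\mathrm{KL}(U,Q_\tau^\eta)$. This function is continuous. It has $a(0)=0$, and $a(1)=a^\star$ because $Q^1\propto1/\xi$.

**Lemma 4.** Add a symbol $\bot$ with $\xi_\tau(\bot)=0$, and let $Q_\tau$ be distributions on $[d]\cup\{\bot\}$. If $a>\mathrm E_\tau\mathrm{KL}(U,Q_\tau)$, then
$$\liminf_nR_n(\Sigma,an)\ge\mathrm E_\tau[-\log c_\tau],\qquad c_\tau\triangleq\mathrm E_{Q_\tau}\xi_\tau.$$

**Proof** Let $m$ be a multiple of $d$ and $N=\lfloor e^{an}\rfloor$. Use a planted array with background $Q_\tau$. The planted law $\Pi$ is uniform on the sequences in $[d]^m$ that contain each symbol exactly $m/d$ times.

The input is $\tau$ and the label is the array $\omega$, with reference measure $Q_\tau^{mN}/c_\tau$. The prior is uniform on $[m]\times[N]$. The likelihood is $p(\omega|\tau,(b,j))=\xi_\tau(\omega_{b,j})$, which integrates to one. Under $P_h$, the uniform distribution on the planted parameters has signature exactly $\Sigma$ and KL divergence $\log N\le an$.

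Each coordinate of $\Pi$ has law $U$. By exchangeability and the chain rule, $H(\Pi_J)\ge|J|H(\Pi)/m$. The balanced type class is the largest of at most $(m+1)^d$ type classes, so $H(\Pi)\ge m\log d-d\log(m+1)$. Therefore
$$\mathrm E\lambda_J=|J|\,\mathrm E_\tau\mathrm{KL}(U,Q_\tau)+|J|\log d-H(\Pi_J)\le|J|\Big(\mathrm E_\tau\mathrm{KL}(U,Q_\tau)+\frac{d\log(m+1)}m\Big).$$
For a large fixed $m$ this is less than $a|J|$, and Lemma 2(a) gives $\Gamma_{n+1}\to0$.

For any learner, $\hat p(z_{n+1})/c_{\tau_{n+1}}$ has mean one under $P_0^{n+1}$. By the compression lemma, its logarithm has mean at most $\Gamma_{n+1}$ under $\bar P_{n+1}$. So the expected risk, averaged over $h$, is at least $\mathrm E_\tau[-\log c_\tau]-\Gamma_{n+1}$. ■

**Proof of Theorem 4(ii)** Let $\mathcal B(a)$ denote the right side of (6). It is finite and concave, hence continuous on $(0,\infty)$. Part (i) gives $R_n(\Sigma,an)\le\mathcal B(a)$.

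For the converse, take $0<a'<a$.

- If $a'<a^\star$, choose $\eta$ with $a(\eta)=a'$ and set $Q_\tau=Q_\tau^\eta$.
- If $a'\ge a^\star$, set $\eta=1$ and $Q_\tau=\gamma Q_\tau^1+(1-\gamma)\delta_\bot$, with $\gamma=e^{a^\star-a'}$.

In both cases $\mathrm E_\tau\mathrm{KL}(U,Q_\tau)=a'$. By (11) and Lemma 4,
$$\liminf_nR_n(\Sigma,an)\ge L_\eta+a'/\eta\ge\mathcal B(a').\tag{12}$$
Let $a'\uparrow a$. ■

**Proof of Corollary 5** (i) Take a signature with a single context. For every $a>a(\eta)$, the hypothesis, Lemma 4 and (11) give $g+a/\eta\ge\ell_\eta+a(\eta)/\eta$. Let $a\downarrow a(\eta)$.

(ii) For $a>a^\star$, (12) with $\eta=1$ and $a'\uparrow a$ gives $\mathcal B(a)=L_G+a$. Continuity covers $a=a^\star$.

For $a<a^\star$, choose $\eta$ with $a(\eta)=a$. Jensen's inequality gives $-\log\mathrm E_{Q^\eta}\xi\le\ell_G+\mathrm{KL}(U,Q^\eta)$, with equality only if $Q^\eta\propto1/\xi$. Equality for every $\tau$ would force $a=a^\star$. So by (11), $\mathcal B(a)\le L_\eta+a/\eta<L_G+a$. ■

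## Appendix E. Sparse GPs

**Proof of Corollary 6** We have $p(y|x,w)\le\sup_fp(y|f)$. Apply Theorem 2 and the bound $e_k(a)\le\sqrt{2(k-1)a}$, whose proof holds for all real $k>1$.

- *Binary labels.* Take $r$ uniform and $k=2$. Then $T=0$.
- *Poisson.* By Stirling's bound, $\sup_fp(y|f)\le(2\pi y)^{-1/2}$ for $y\ge1$, where in this item $\pi=3.14\ldots$ Take $r$ proportional to this envelope on $\{0,\dots,B\}$, with weight one at $y=0$. Then $k=1+\sqrt B$ gives $T=0$.
- *Bounded regression.* Take $r$ uniform on $[-B,B]$ and $k=1+B/\sigma$. Then $T=0$.
- *Unbounded regression.* Take $r(y)=\min\{1,R^2/y^2\}/(4R)$ and $k=1+2R/\sigma$. Then $T\le\mathrm E\log\max\{1,y^2/R^2\}\le B^2/R^2$. The excess is at most $2\sqrt{aR/\sigma}+B^2/R^2$. Set $R=B(aB/\sigma)^{-1/5}$.

The lower bound is a standard hypercube argument. Let $M=\lceil3\sqrt{nA}\,\rceil$. Let the inputs be uniform on the $M$ inducing points, with $K_{UU}=I$.

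For $\zeta\in\{\pm1\}^M$ let $q_\zeta=\mathcal N(\mu\zeta,I)$, where $\mu=\sqrt{2A/M}\le1$. Then $\mathrm{KL}(q_\zeta,\pi)=A$ and $p_{q_\zeta}(1|x)=\frac12+\gamma\zeta_x$. Here $\gamma$ is the standard normal probability of $[0,\mu/\sqrt2]$, so $\mu^2/16\le\gamma^2\le\mu^2/12$. Draw the labels from $p_{q_\zeta}$. Then $L_B(q_\zeta)\le\log2-2\gamma^2$.

Now take $\zeta$ uniform, and let $S$ be the sample. By Pinsker's inequality and independence of the coordinates of $\zeta$,
$$\sum_x\mathrm E\big[\mathrm E[\zeta_x|S]^2\big]\le2I(\zeta;S)\le8n\gamma^2,$$
where $I$ is mutual information. Since $\mathrm{kl}(\frac12+t,\frac12)\le4t^2$, every learner has average risk at least $\log2-32n\gamma^4/M$. Finally, $32n\gamma^2/M\le16nA/(3M^2)<1$. So the excess risk is at least $\gamma^2\ge A/(8M)\ge\frac1{32}\sqrt{A/n}$. ■

## Appendix F. Other loss functions

**Proof of Theorem 7** *Upper bound.* Fix $\beta>0$ and let $\Delta=\max_{\mu,P}[G-\beta I]$. For a label distribution $v$ put
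$$g_y(v)=\min_{p}\{\psi(p,y)+\beta\,\mathrm{KL}(p,v)\}.$$
We have $\sum_y\mu_y\mathrm{KL}(P_y,v)\ge I(\mu,P)$. So the minimax theorem gives
$$\min_p\max_y\big[\psi(p,y)-g_y(v)\big]=\max_\mu\min_p\sum_y\mu_y\big[\psi(p,y)-g_y(v)\big]\le\Delta.$$
Start from $q_0=\pi$. At step $t$, on input $x$, predict with a minimizer $\hat p_t(x)$ for $v=p_{q_{t-1}}(\cdot|x)$. Then let $q_t$ minimize $\psi(p_q(\cdot|x_t),y_t)+\beta\,\mathrm{KL}(q,q_{t-1})$. By data processing this minimum is at least $g_{y_t}(v)$. Lemma 1 therefore gives
$$\psi(\hat p_t(x_t),y_t)\le\psi(p_q(\cdot|x_t),y_t)+\Delta+\beta\big[\mathrm{KL}(q,q_{t-1})-\mathrm{KL}(q,q_t)\big].$$
Sum over $t\le n+1$, average the predictors as in Theorem 2, and optimize over $\beta$.

*Lower bound.* The set of pairs $(I,G)$ is compact and contains a point with $I=0$. By Lagrange duality, $e_\psi(a)$ is the maximum of $G$ over its convex hull subject to $I\le a$. So for each $\delta>0$ there is a finite mixture of pairs $(\mu^i,P^i)$ with $\mathrm E_iI<a$ and $\mathrm E_iG\ge e_\psi(a)-\delta$.

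Use a planted array with context $(i,y)$, where $y\sim\mu^i$. The background is $\bar P^i$, the planted law is $(P_y^i)^m$, and $N=\lfloor e^{an}\rfloor$. The input is $(i,\omega)$. Parameter $(b,j)$ predicts $\omega_{b,j}$ with certainty, and the prior is uniform.

The uniform distribution on the planted parameters has KL divergence at most $an$. By the law of large numbers and continuity of $\psi$, for a large fixed $m$ its risk is at most $\mathrm E_i\sum_y\mu_y^i\psi(P_y^i,y)+\delta$.

Under $P_0$, the label is independent of the array given $i$. So every learner has risk at least $\mathrm E_i\min_p\sum_y\mu_y^i\psi(p,y)$ under $P_0$. By Lemma 2(a), Pinsker's inequality and boundedness of $\psi$, the same holds under $\bar P_{n+1}$ up to $o(1)$. Hence $\liminf_n\mathcal E_\psi(n,an)\ge e_\psi(a)-2\delta$. Let $\delta\to0$. ■
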